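\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{An Exact Criterion for Nonlocal Boxes\\ to Save One-Way Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlocal box correlates the outputs of two parties without letting them signal. Perfect Popescu-Rohrlich (PR) boxes turn a one-bit message into a random access code for any Boolean function. We determine exactly which finite boxes reduce the leading-order cost of one-way communication, when arbitrarily many copies can be wired adaptively and only the receiver gives an output. The criterion is an exponential-moment inequality for a \emph{single} copy. If it holds, every $m$-bit protocol can be simulated exactly with shared randomness and $m+O(\log(m+2))$ bits in expectation. If it fails, the box saves a constant factor on a family of promise relations. For boxes with unbiased binary outputs, the criterion is Tsirelson's description of quantum correlations with the cut polytope in place of the set of Gram matrices of unit vectors. For such boxes, $m+3\log_2(1/\delta)+4$ bits suffice in the worst case for a simulation with error $\delta$. In particular, noisy PR boxes help to leading order if and only if they exceed Tsirelson's bound. Up to that bound they shorten random access codes for Boolean functions by only an additive constant, at any fixed loss in bias, and Disjointness requires linear communication even with interaction.
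\end{abstract}

\section{Introduction}

Correlations that violate a Bell inequality carry no message, but they can make a message more useful. The standard example is a \emph{random access code} (RAC)~\cite{antv}, in which Alice encodes $n$ bits into $m$ bits so that Bob can recover any one of them with good probability. Doriguello and Montanaro~\cite{dm} let Bob ask instead for the value of a Boolean function $f$ on any $k$ of the bits, and compared the resources that can assist such an $f$-RAC. Their entanglement-assisted codes gain modestly over their classical ones. With Popescu-Rohrlich (PR) boxes~\cite{pr}, in contrast, one bit is enough for every $f$.

This comparison leaves a basic question open. Given an unlimited supply of some box, can Alice and Bob communicate substantially less than they could without it? The difficulty is that the output of one copy may determine which copy is used next and with what input. There is no bound on the number of copies, and the two parties may use them in different orders.

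In this paper we answer the question for one-way communication and for every finite box. The answer depends on a single copy. For noisy PR boxes the dividing line is Tsirelson's bound. Thus the optimal quantum correlations for the CHSH game, however they are wired, are asymptotically worth no more than shared randomness in this model.

\subsection{Related Work}

The PR box with \emph{visibility} $q\in[0,1]$ takes inputs $u,v\in\{0,1\}$ and returns $a,b\in\{-1,1\}$ with probability $\frac14(1+q(-1)^{uv}ab)$. It is local for $q\le 1/2$ and quantum for $q\le 1/\sqrt2$. Van Dam~\cite{vandam} showed that with $q=1$ every Boolean function can be computed with one bit of communication. Brassard \emph{et al.}~\cite{bblmtu} extended this to $q>\sqrt{2/3}$ with bounded error. For smaller $q$ there is the pyramid construction of Paw\l{}owski \emph{et al.}

\begin{thm}[\cite{ic}]\label{thm:pyramid}
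PR boxes with visibility $q$ and one bit of communication allow Bob to recover any one of $2^d$ bits with probability $\frac12(1+q^d)$.
\end{thm}

For $q>1/\sqrt2$ and large $d$, this violates \emph{information causality}~\cite{ic}. That principle bounds by $m$ the information Bob obtains about his requested bit, summed over all requests. It holds for all quantum correlations. Gachechiladze and Miklin~\cite{gm} recently used it to recover the quantum boundary for the correlators of the CHSH scenario. Pompili and Weilenmann~\cite{pw} gave sufficient conditions for boxes to satisfy it in every protocol, and found post-quantum boxes that meet them. Information causality does not imply a classical simulation, since entanglement obeys it and still gives exponential savings in one-way communication~\cite{gkkrw}.

Brukner \emph{et al.}~\cite{bzpz} turned violations of correlation Bell inequalities into improved success probabilities for problems with very short messages. Buhrman \emph{et al.}~\cite{buhrman} showed that a sufficiently large quantum advantage in communication yields a Bell violation. Tavakoli, \.{Z}ukowski and Brukner~\cite{tzb} asked whether every violation yields an advantage, and gave evidence against this. We study the asymptotic one-way form of their question, with unlimited copies. Two earlier results are close to our methods. Montina, Pfaffhauser and Wolf~\cite{mpw} expressed the classical cost of a fixed prepare-and-measure task as an optimization over joint distributions of the receiver's answers. Beigi and Gohari~\cite{bg} found single-copy measures of correlation that cannot increase under wirings.

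\subsection{Our Results}

A \emph{box} is a conditional distribution $P(a,b|u,v)$ on finite sets such that each party's marginal is independent of the other party's input. Alice has input $u$ and output $a$, with marginal $p(a|u)$. Bob has input $v\in V$ and output $b\in B$. We write SR for shared randomness.

\begin{defn}
In an \emph{$m$-bit one-way protocol} with boxes, the parties share SR and finitely many independent boxes. Alice receives $x$, uses her ends of the boxes and sends $M\in\{0,1\}^m$. Bob receives $y$ and $M$, uses his ends and produces an output. Each end is used at most once. Each party may choose the next box and its input at random, depending on everything that party has seen. A \emph{simulation with error $\delta$} is a one-way protocol with SR and no boxes whose output distribution is within total variation distance $\delta$ of the original one for every $(x,y)$. It is \emph{exact} if $\delta=0$.
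\end{defn}

A \emph{response} is a family $\omega=(\omega(\cdot|v))_{v\in V}$ of distributions on $B$. Responses form a polytope $\Omega$, whose vertices are the deterministic responses $\lambda\in\Lambda=B^V$. Once Alice has entered $u$ and seen $a$, Bob's end has the response
\[
\omega_{u,a}(b|v)=P(a,b|u,v)/p(a|u).
\]

\begin{defn}\label{def:dom}
A box is \emph{dominated} if there is a distribution $\mu$ on $\Lambda$ such that, for every input $u$ and every affine function $\varphi:\Omega\to\mathbb{R}$,
\begin{equation}\label{eq:dom}
\E_{a\sim p(\cdot|u)} e^{\varphi(\omega_{u,a})}\le \E_{\lambda\sim\mu}e^{\varphi(\lambda)}.
\end{equation}
\end{defn}

Every local box is dominated, by Jensen's inequality. Our main result is that domination decides whether a box helps.

\begin{thm}\label{thm:main}
Let $P$ be a box.
\begin{enumerate}[(a)]
\item If $P$ is dominated, every $m$-bit one-way protocol with copies of $P$ has an exact simulation whose expected message length is at most $m+2\log_2(m+1)+O(1)$ on every input. The constant is absolute, and the same holds for protocols that combine different dominated boxes.
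\item If $P$ is not dominated, there are constants $0<r_0<r_1$ and promise relations $\mathcal{R}_n$ that can be solved one-way with copies of $P$, at most $r_0n$ bits and error $o(1)$. With SR alone, one-way protocols with error $1/3$ need more than $r_1n$ bits for large $n$, and those with error $o(1)$ need expected length at least $(r_1-o(1))n$ on some input.
\end{enumerate}
\end{thm}

The simulation does not reproduce the joint outputs of the boxes. It reproduces only the joint distribution of the message and of what Bob sees. We replace the boxes one at a time by deterministic responses, and Eq.~\eqref{eq:dom} shows that exponential moments can only grow in the process. Convex duality turns this comparison into a distribution over deterministic responses that Bob cannot distinguish from the real boxes. Alice can send him a sample from it with about $m$ bits.

The criterion is explicit for \emph{correlation boxes}, which have the form $\frac14(1+abC_{uv})$ with $a,b\in\{-1,1\}$. Let $c_u=(C_{uv})_{v\in V}$, and let $\operatorname{Cut}_V$ be the convex hull of the matrices $\lambda\lambda^{\mathsf T}$ with $\lambda\in\{-1,1\}^V$.

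\begin{thm}\label{thm:corr}
A correlation box is dominated if and only if there is a $\Sigma\in\operatorname{Cut}_V$ such that
\begin{equation}\label{eq:cut}
\Sigma\succeq c_uc_u^{\mathsf T}\quad\text{for all }u.
\end{equation}
For $\delta\in(0,1)$, every $m$-bit one-way protocol with dominated correlation boxes has a simulation with error $\delta$ that always sends at most $m+3\log_2(1/\delta)+4$ bits.
\end{thm}

If $\Sigma$ is allowed to be any positive semidefinite matrix with unit diagonal, Eq.~\eqref{eq:cut} describes the quantum correlation boxes. This leads to sharp thresholds.

\begin{cor}\label{cor:thresholds}
The following hold.
\begin{enumerate}[(a)]
\item Every dominated correlation box is quantum. If Bob has two inputs, the converse also holds. In particular, the PR box with visibility $q$ is dominated if and only if $q\le1/\sqrt2$.
\item Let $q_d=\sqrt d\,\E|g_1|$, where $g$ is uniform on the unit sphere of $\mathbb{R}^d$. The boxes $C_{uv}=q\langle\alpha_u,\beta_v\rangle$ are dominated for all finite families of unit vectors in $\mathbb{R}^d$ if and only if $q\le q_d$. Here $q_3=\sqrt3/2$, and $q_d$ tends to $\sqrt{2/\pi}$ from above.
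\end{enumerate}
\end{cor}

For example, adaptive spin measurements on individual copies of a two-qubit Werner state save one-way communication to leading order exactly when its visibility exceeds $\sqrt3/2$.

We now return to random access codes. Let $f:\{-1,1\}^k\to\{-1,1\}$. As in~\cite{dm}, an $n\overset{\varepsilon}{\mapsto}m$ $f$-RAC is an $m$-bit one-way protocol in which Alice has $x\in\{-1,1\}^n$ and Bob has a sequence $S$ of $k$ distinct indices. He must output $f(x_S)$ with probability at least $\frac12(1+\varepsilon)$ for all $x$ and $S$, where $\varepsilon\in[0,1]$ is the \emph{bias}. Let $H$ be the binary entropy function.

\begin{cor}\label{cor:rac}
Let $f:\{-1,1\}^k\to\{-1,1\}$, $k\le n$ and $\delta\in(0,1)$, and suppose that the parties share PR boxes with visibility $q$.
\begin{enumerate}[(a)]
\item If $q\le1/\sqrt2$, every $n\overset{\varepsilon}{\mapsto}m$ $f$-RAC gives an $f$-RAC with SR alone, length at most $m+3\log_2(1/\delta)+4$ and bias at least $\varepsilon-2\delta$. If $f$ is not constant, then $m\ge(1-H(\frac{1+\varepsilon}{2}))(n-k+1)$.
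\item If $q>1/\sqrt2$, there is an $f$-RAC with bias $1-\delta$ and length $O\big(k\log(2k/\delta)\,n^{2\log_2(1/q)}\big)$.
\end{enumerate}
\end{cor}

The simulation is the new part of this corollary. The other two statements already follow from~\cite{ic}, and show how abrupt the change is.

With biased outputs, domination extends beyond the quantum set. The next result strengthens the conclusion of~\cite{pw} from information causality to classical simulation.

\begin{thm}\label{thm:post}
There is a non-quantum box with binary inputs and outputs that is dominated whichever party is the sender.
\end{thm}

Finally, part of the simulation survives interaction. We show that the classical corruption method applies to interactive protocols with dominated correlation boxes, which gives the following.

\begin{thm}\label{thm:disj}
Bounded-error interactive protocols for Disjointness on $n$ bits require $\Omega(n)$ bits of communication, even with any number of PR boxes of visibility at most $1/\sqrt2$.
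\end{thm}

With unrestricted measurements on shared entanglement, $O(\sqrt n)$ bits suffice, by~\cite{aa} and teleportation.

Sections~\ref{sec:sim} and~\ref{sec:save} prove the two parts of Theorem~\ref{thm:main}. Section~\ref{sec:ex} applies the criterion, and Section~\ref{sec:inter} treats interactive protocols.

\section{Preliminaries}

If a distribution $W$ on a finite set has density $w$ with respect to $R$, its relative entropy is $D(W\|R)=\E_R[w\log_2w]$. We shall use two ways of selecting a sample of $W$ from independent samples of $R$.

\begin{fact}[Rejection sampling lemma~\cite{hjmr}]\label{fact:hjmr}
Given an infinite sequence of independent samples of $R$, one can select an index such that the selected sample has distribution $W$. Under a fixed prefix-free code, the index has expected length at most $D(W\|R)+2\log_2(D(W\|R)+1)+O(1)$.
\end{fact}

\begin{lem}\label{lem:rej}
Suppose that $W(w>K)\le\gamma\le1/2$. Given $T$ independent samples of $R$, one can select one whose distribution is within total variation distance $\gamma+e^{-T/(2K)}$ of $W$.
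\end{lem}
\begin{proof}
Accept each sample with probability $\min(w,K)/K$. Select the first accepted sample, or the first sample if none is accepted. Since $Z=\E_R\min(w,K)\ge1-\gamma\ge1/2$, none is accepted with probability at most $e^{-T/(2K)}$. An accepted sample has density $\min(w,K)/Z$. Both this density and $w$ are at least $\min(w,K)$, so their distance is at most $1-Z\le\gamma$.
\end{proof}

For a convex function $\Psi$ on $\mathbb{R}$, let $\Psi^*(w)=\sup_t(wt-\Psi(t))$. We need the two pairs
\[
\Psi_1(t)=e^{t-1},\quad \Psi_1^*(w)=w\ln w,
\qquad
\Psi_2(t)=\tfrac13\max(t,0)^3,\quad \Psi_2^*(w)=\tfrac23w^{3/2}.
\]
The formulas for the conjugates hold for $w\ge0$, and both conjugates are $+\infty$ for $w<0$. A box is \emph{$\Psi$-dominated} if Definition~\ref{def:dom} holds with $\Psi$ in place of the exponential. Thus $\Psi_1$-dominated means dominated.

\begin{fact}[Tsirelson~\cite{tsirelson}]\label{fact:tsirelson}
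A correlation box is quantum if and only if $C_{uv}=\langle\alpha_u,\beta_v\rangle$ for real vectors with $\|\alpha_u\|\le1$ and $\|\beta_v\|=1$.
\end{fact}

Equivalently, Eq.~\eqref{eq:cut} holds for some positive semidefinite $\Sigma$ with unit diagonal. Indeed, if $\Sigma$ is the Gram matrix of the $\beta_v$, then Eq.~\eqref{eq:cut} says that $\sum_v\theta_v\beta_v\mapsto\theta\cdot c_u$ is a well-defined linear functional of norm at most $1$.

\section{Simulation of Dominated Boxes}\label{sec:sim}

Consider $N$ boxes, the $j$-th of which is $\Psi$-dominated with distribution $\mu_j$. We may assume that Alice uses all of them. By no-signaling, feeding the unused ones and ignoring their outputs changes nothing.

Fix a strategy for Alice. A \emph{run} is her sequence of chosen boxes, inputs and outputs. It determines the responses $\vec\omega=(\omega_1,\dots,\omega_N)$ of Bob's ends. Fix also a distribution $\nu$ on a finite set of messages. We compare two experiments:
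\begin{itemize}
\item under $A$, we draw a run and, \emph{independently}, a message $M\sim\nu$;
\item under $R$, we draw $M\sim\nu$ and $\lambda_1\sim\mu_1,\dots,\lambda_N\sim\mu_N$, all independently.
\end{itemize}
Let $\mathcal{L}$ be the finite-dimensional space of real functions $\Phi(M,\omega_1,\dots,\omega_N)$ that are affine in each $\omega_j$ separately. We evaluate $\Phi$ at $(M,\vec\omega)$ under $A$ and at $(M,\vec\lambda)$ under $R$.

\begin{lem}\label{lem:hybrid}
For every $\Phi\in\mathcal{L}$, we have $\E_A\Psi(\Phi)\le\E_R\Psi(\Phi)$.
\end{lem}
\begin{proof}
We use a replacement argument in the style of Lindeberg. Draw the run, $M$ and $\vec\lambda$ independently. Let $h_t$ be the expectation of $\Psi(\Phi)$ when the boxes used in the first $t$ steps are assigned their responses $\omega_j$ and all others are assigned $\lambda_j$. Then $h_0=\E_R\Psi(\Phi)$ and $h_N=\E_A\Psi(\Phi)$.

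To compare $h_t$ with $h_{t-1}$, condition on the first $t-1$ steps, on the box $j$ and input $u$ chosen at step $t$, on $M$, and on all $\lambda_i$ with $i\ne j$. Under this conditioning, the output $a$ of step $t$ has distribution $p_j(\cdot|u)$, and $\lambda_j$ has distribution $\mu_j$. Every argument of $\Phi$ other than the $j$-th response is fixed, and is the same in $h_t$ and $h_{t-1}$. Hence $\Phi$ reduces to an affine function $\varphi$ of that response. The two conditional expectations are $\E_a\Psi(\varphi(\omega_{u,a}))$ and $\E_{\lambda_j}\Psi(\varphi(\lambda_j))$, so $h_t\le h_{t-1}$.
\end{proof}

The next lemma transfers any reweighting of Alice's run to a reweighting of deterministic responses. Its use of duality is similar to that in the dense model theorem~\cite{rttv}.

\begin{lem}\label{lem:transfer}
Let $\Psi\in\{\Psi_1,\Psi_2\}$, and let $g\ge0$ be a function of the message and the run. There is a function $w(M,\vec\lambda)\ge0$ such that
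\[
\E_R[w\Phi]=\E_A[g\Phi]\quad\text{for all }\Phi\in\mathcal{L},
\qquad\text{and}\qquad
\E_R\Psi^*(w)\le\E_A\Psi^*(g).
\]
\end{lem}
\begin{proof}
We consider functions $w$ on the support of $R$. For a linear functional $\ell$ on $\mathcal{L}$, define
\[
F(\ell)=\inf\Big\{\E_R\Psi^*(w):\ w\ge0,\ \E_R[w\Phi]=\ell(\Phi)\text{ for all }\Phi\in\mathcal{L}\Big\},
\]
with $\inf\emptyset=+\infty$. The function $w\mapsto\E_R\Psi^*(w)$ is convex and bounded below, and its sublevel sets are compact. Therefore a finite infimum is attained, and the sublevel sets of $F$ are linear images of compact sets. Thus $F$ is proper, convex and lower semicontinuous. Its conjugate is
\[
F^*(\Phi)=\sup_{w\ge0}\E_R\big[w\Phi-\Psi^*(w)\big]=\E_R\Psi(\Phi).
\]
Now take $\ell(\Phi)=\E_A[g\Phi]$. The Fenchel-Moreau theorem and Lemma~\ref{lem:hybrid} give
\[
F(\ell)=\sup_{\Phi\in\mathcal{L}}\Big(\E_A[g\Phi]-\E_R\Psi(\Phi)\Big)
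\le\sup_{\Phi\in\mathcal{L}}\E_A\big[g\Phi-\Psi(\Phi)\big]
\le\E_A\Psi^*(g).
\]
In particular $F(\ell)$ is finite, and a minimizer $w$ has both properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix the SR of the given protocol and Alice's input $x$. Let $\nu$ be uniform on $\{0,1\}^m$, so that $R$ does not depend on $x$. Set
\[
g(M,\text{run})=2^m\Pr[\text{Alice sends }M\mid x,\text{run}].
\]
Then $0\le g\le2^m$ and $\E_Ag=1$. Reweighting $A$ by $g$ gives the true joint distribution of the run and the message.

Let $\Phi_{y,z}(M,\vec\omega)$ be the probability that Bob outputs $z$ when his input is $y$, the message is $M$ and his boxes have responses $\vec\omega$. It is a sum over his possible histories. Each term contains at most one factor $\omega_j(b|v)$ for each $j$, because he uses each box at most once. Hence $\Phi_{y,z}\in\mathcal{L}$, and the protocol outputs $z$ with probability $\E_A[g\Phi_{y,z}]$.

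Apply Lemma~\ref{lem:transfer} with $\Psi_1$. Constants belong to $\mathcal{L}$, so $w$ is the density of a distribution $W_x$. It satisfies
\begin{equation}\label{eq:info}
\E_{W_x}\Phi_{y,z}=\Pr[z\mid x,y]\quad\text{for all }y,z,
\qquad
D(W_x\|R)\le\E_A[g\log_2g]\le m.
\end{equation}
The simulation is the following. The parties use SR to draw independent samples of $R$. Alice selects a sample $(M,\vec\lambda)\sim W_x$ by Fact~\ref{fact:hjmr} and sends its index. Bob runs his original strategy with message $M$, taking $\lambda_j(v)$ as the answer of box $j$ to input $v$. Eq.~\eqref{eq:info} gives both the output distribution and the length.
\end{proof}

\begin{rem}
For a random input $X$, Eq.~\eqref{eq:info} gives
\begin{equation}\label{eq:mi}
I(X:M,\vec\lambda)\le\E_XD(W_X\|R)\le m
\end{equation}
for each value of the SR. Thus Bob's answer to any question can be generated from one classical variable that holds at most $m$ bits of information about $X$. Information causality follows from the classical chain rule.
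\end{rem}

\section{Savings from Undominated Boxes}\label{sec:save}

Eq.~\eqref{eq:dom} is linear in $\mu$, so its failure is witnessed by a single inequality valid for all responses. We use that inequality as a scoring rule.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By adding a constant to $\varphi$, we may normalize the left side of Eq.~\eqref{eq:dom} to $1$. As $P$ is not dominated, the open sets $\{\mu:\E_\mu e^{\varphi}<1\}$, over normalized pairs $(u,\varphi)$, cover the simplex of distributions on $\Lambda$. Take a finite subcover $(u_s,\varphi_s)_{s\in I}$. Then $\max_\mu\min_s\E_\mu e^{\varphi_s}<1$. By the minimax theorem, there are a distribution $\pi$ on $I$ and a constant $\gamma>0$ such that
\begin{equation}\label{eq:witness}
\sum_{s\in I}\pi_se^{\varphi_s(\omega)}\le e^{-6\gamma}
\end{equation}
for every deterministic $\omega$. By convexity this holds for every $\omega\in\Omega$.

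Since $\varphi_s$ is affine, it can be written as $\varphi_s(\omega)=\frac1{|V|}\sum_{v,b}\omega(b|v)h_s(v,b)$. Define
\[
p_s(a)=p(a|u_s)e^{\varphi_s(\omega_{u_s,a})},
\qquad
r=\sum_s\pi_s\E_{a\sim p_s}\varphi_s(\omega_{u_s,a}).
\]
Each $p_s$ is a distribution by our normalization. Also $r\ge0$, as it is an average of relative entropies in natural units. We take $r_0=(r+2\gamma)/\ln2$ and $r_1=(r+3\gamma)/\ln2$.

\medskip\noindent\emph{The relation.}
In $\mathcal{R}_n$, Alice receives $x\in I^n$ and Bob receives $y\in V^n$. It is promised that, for each $(s,v)$, the fraction of indices $j$ with $(x_j,y_j)=(s,v)$ is within $n^{-1/3}$ of $\pi_s/|V|$. Bob must output $b\in B^n$ such that
\begin{equation}\label{eq:score}
\sum_{j=1}^nh_{x_j}(y_j,b_j)\ge n(r-\gamma).
\end{equation}

\medskip\noindent\emph{A protocol with boxes.}
The parties share $T=2^{\lfloor r_0n\rfloor}$ batches of $n$ boxes. Alice enters $u_{x_j}$ into the $j$-th box of every batch. The distribution $W=\bigotimes_jp_{x_j}$ has density
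\[
w(a)=\exp\Big(\sum_j\varphi_{x_j}(\omega_{u_{x_j},a_j})\Big)
\]
with respect to the outputs of one batch. Under $W$, the exponent is a sum of independent bounded variables with mean $nr+o(n)$. Hence $W(w>e^{n(r+\gamma)})=o(1)$. By Lemma~\ref{lem:rej}, Alice can select a batch whose outputs have distribution within $o(1)$ of $W$. She sends its index. Bob enters $y_j$ into the $j$-th box of that batch and outputs the results.

If the selected outputs have distribution $W$, then the $b_j$ are independent, and $b_j$ has distribution $\E_{a\sim p_{x_j}}\omega_{u_{x_j},a}(\cdot|y_j)$. By the promise, the sum in Eq.~\eqref{eq:score} has mean $nr+o(n)$. Chebyshev's inequality shows that the error is $o(1)$, uniformly over the promised inputs.

\medskip\noindent\emph{Protocols without boxes.}
Draw $x\sim\pi^{\otimes n}$ and an independent uniform $y$. Fix the SR and Bob's private randomness. Each message $M$ then determines a map $y\mapsto b$. Let $\sigma_M(x)$ be the probability over $y$ that this map satisfies Eq.~\eqref{eq:score}.

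Take independent uniform inputs $y^1,\dots,y^L$, where $L$ is a constant to be chosen, and let $b^1,\dots,b^L$ be the corresponding outputs. The probability that all of them satisfy Eq.~\eqref{eq:score} is $\E_x\sigma_M(x)^L$. Markov's inequality, applied to the exponential of the average of the $L$ sums, gives
\begin{equation}\label{eq:replica}
\E_x\sigma_M(x)^L\le e^{-n(r-\gamma)}\E_{y^1,\dots,y^L}\prod_{j=1}^n\ \sum_s\pi_s\exp\Big(\frac1L\sum_{i=1}^Lh_s(y^i_j,b^i_j)\Big).
\end{equation}
Fix $j$. Let $\omega(\cdot|v)$ be the empirical distribution of $b^i_j$ over those $i$ with $y^i_j=v$, chosen arbitrarily if there are none. Let $\Delta_j$ be the $\ell_1$ distance between the empirical distribution of $y^1_j,\dots,y^L_j$ and the uniform distribution. With $h_{\max}=\max|h_s(v,b)|$,
\[
\frac1L\sum_{i=1}^Lh_s(y^i_j,b^i_j)\le\varphi_s(\omega)+h_{\max}\Delta_j
\qquad\text{for every }s.
\]
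By Eq.~\eqref{eq:witness}, the $j$-th factor in Eq.~\eqref{eq:replica} is at most $e^{-6\gamma+h_{\max}\Delta_j}$. The $\Delta_j$ are independent and bounded, and tend to $0$ in probability as $L$ grows. Choose $L$, independently of $n$, so that $\E e^{h_{\max}\Delta_j}\le e^\gamma$. Then $\E_x\sigma_M(x)^L\le e^{-n(r+4\gamma)}$.

There are fewer than $2e^{n(r+3\gamma)}$ messages of length at most $r_1n$. Alice's choice does not depend on $y$. Hence the probability that she sends such a message and Eq.~\eqref{eq:score} holds is at most
\[
\E_x\max_M\sigma_M(x)\le\Big(\sum_M\E_x\sigma_M(x)^L\Big)^{1/L}\le\big(2e^{-\gamma n}\big)^{1/L}=o(1),
\]
where $M$ ranges over these messages. The random inputs satisfy the promise with probability $1-o(1)$. A protocol with error $\delta$ must therefore send more than $r_1n$ bits with probability at least $1-\delta-o(1)$. Both lower bounds follow.
\end{proof}

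\begin{rem}
Any box wired from dominated boxes without communication is dominated. Otherwise part (b), applied to the new box, would contradict part (a), applied to its components.
\end{rem}

\section{Applications of the Criterion}\label{sec:ex}

\subsection{Correlation Boxes}

For correlation boxes, only second moments matter. The comparison below, for functions with a convex second derivative, is of the kind used by Eaton~\cite{eaton} for sums of random signs.

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Identify a response with its vector of means in $[-1,1]^V$. Then $\omega_{u,a}=ac_u$, the output $a$ is uniform, and affine functions have the form $\varphi(\omega)=t+\theta\cdot\omega$.

Suppose that the box is dominated. Averaging Eq.~\eqref{eq:dom} over $\theta$ and $-\theta$ gives $\cosh(\theta\cdot c_u)\le\E_\mu\cosh(\theta\cdot\lambda)$. Scaling $\theta$ to zero gives $(\theta\cdot c_u)^2\le\E_\mu(\theta\cdot\lambda)^2$. This is Eq.~\eqref{eq:cut} with $\Sigma=\E_\mu\lambda\lambda^{\mathsf T}$.

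Conversely, suppose that Eq.~\eqref{eq:cut} holds. Choose $\mu$ invariant under $\lambda\mapsto-\lambda$ with $\E_\mu\lambda\lambda^{\mathsf T}=\Sigma$. Let $\Psi\in\{\Psi_1,\Psi_2\}$, and note that $\Psi''$ is nonnegative and convex. For fixed $t$, the function $G(s)=\frac12\big(\Psi(t+\sqrt s)+\Psi(t-\sqrt s)\big)$ satisfies
\[
G'(s)=\frac14\int_0^1\big(\Psi''(t+z\sqrt s)+\Psi''(t-z\sqrt s)\big)\,dz.
\]
This derivative is nonnegative and nondecreasing in $s$, so $G$ is nondecreasing and convex. By Jensen's inequality,
\[
\E_\mu\Psi(t+\theta\cdot\lambda)=\E_\mu G\big((\theta\cdot\lambda)^2\big)\ge G(\theta^{\mathsf T}\Sigma\theta)\ge G\big((\theta\cdot c_u)^2\big)=\E_a\Psi(t+a\,\theta\cdot c_u).
\]
The box is therefore both dominated and $\Psi_2$-dominated.

For the worst-case simulation, repeat the proof of Theorem~\ref{thm:main}(a) with $\Psi_2$. The resulting $W_x$ again reproduces Bob's outputs exactly, and now
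\[
\E_Rw^{3/2}\le\E_Ag^{3/2}\le2^{m/2}.
\]
Hence $W_x(w>K)\le\sqrt{2^m/K}$, which equals $\delta/2$ for $K=2^{m+2}/\delta^2$. Apply Lemma~\ref{lem:rej} to $T=2^{m'}$ shared samples, where $m'=m+3+\lceil3\log_2(1/\delta)\rceil$. The error is at most $\delta/2+e^{-1/\delta}\le\delta$, and the index takes $m'$ bits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thresholds}]
Matrices in $\operatorname{Cut}_V$ are positive semidefinite with unit diagonal. For $|V|=2$, every such matrix is in $\operatorname{Cut}_V$. Part (a) now follows from Fact~\ref{fact:tsirelson}. Explicitly, the PR box has $c_u=q(1,(-1)^u)$, so $\Sigma=I$ works when $2q^2\le1$. Conversely, testing Eq.~\eqref{eq:cut} on $\theta=(1,\pm1)$ gives $2\pm2\Sigma_{01}\ge4q^2$, and hence $2q^2\le1$.

Part (b) uses the hyperplane rounding familiar from the positive semidefinite Grothendieck inequality (see~\cite{bbt}). Let $\kappa=\E|g_1|$, $\lambda_v=\operatorname{sgn}\langle g,\beta_v\rangle$ and $\Sigma=\E\lambda\lambda^{\mathsf T}$. By symmetry, $\E[\lambda_vg]=\kappa\beta_v$ and $\E\langle g,\alpha_u\rangle^2=1/d$. By Cauchy-Schwarz,
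\[
\kappa^2\Big(\sum_v\theta_v\langle\alpha_u,\beta_v\rangle\Big)^2
=\Big(\E\big[(\theta\cdot\lambda)\langle g,\alpha_u\rangle\big]\Big)^2
\le\frac1d\,\theta^{\mathsf T}\Sigma\theta.
\]
This proves Eq.~\eqref{eq:cut} for $q\le\sqrt d\,\kappa=q_d$.

For the converse, let $\alpha_1,\dots,\alpha_d$ be an orthonormal basis, and let $\beta_1,\dots,\beta_t$ become equidistributed on the sphere as $t\to\infty$. Test Eq.~\eqref{eq:cut} on $\theta_v=\langle\alpha_u,\beta_v\rangle/t$ and sum over $u$. This gives
\[
q^2\sum_{u=1}^d\Big(\frac1t\sum_v\langle\alpha_u,\beta_v\rangle^2\Big)^2
\le\E_\mu\Big\|\frac1t\sum_v\lambda_v\beta_v\Big\|^2
\le\max_{\|z\|=1}\Big(\frac1t\sum_v|\langle z,\beta_v\rangle|\Big)^2.
\]
The left side tends to $q^2/d$. The right side tends to $\kappa^2$, since the averages are $1$-Lipschitz in $z$ and so converge uniformly. Thus $q\le q_d$ if all these boxes are dominated.

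For $d=3$, $g_1$ is uniform on $[-1,1]$, so $q_3=\sqrt3/2$. For a standard Gaussian vector $Z\in\mathbb{R}^d$, we have $\sqrt{2/\pi}=\E|Z_1|=\kappa\E\|Z\|$. The limit follows because $\E\|Z\|/\sqrt d$ tends to $1$ from below.
\end{proof}

\begin{rem}
Domination can depend on the direction of communication. Take $d=2$, $q=1>q_2$ and large $t$ in the last construction. The box is not dominated when Alice sends. It is dominated when Bob sends, because it is quantum and Alice has two inputs.
\end{rem}

\subsection{$f$-RACs with Noisy PR Boxes}

\begin{proof}[Proof of Corollary~\ref{cor:rac}]
The simulation in (a) follows from Theorem~\ref{thm:corr} and Corollary~\ref{cor:thresholds}(a), since an error of $\delta$ changes the bias by at most $2\delta$.

If $f$ is not constant, some assignment to $k-1$ of its arguments leaves a nonconstant function of the remaining one. Fix $k-1$ bits of $x$ to this assignment and draw the other $n-k+1$ bits uniformly. By Eq.~\eqref{eq:info}, each of these bits can be guessed with probability at least $\frac12(1+\varepsilon)$ from the SR and $(M,\vec\lambda)$. Fano's inequality, the independence of the bits and Eq.~\eqref{eq:mi} give the lower bound on $m$.

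For (b), let $d=\lceil\log_2n\rceil$. For each of his $k$ indices, Bob takes a majority over $O(q^{-2d}\log(2k/\delta))$ independent copies of the code in Theorem~\ref{thm:pyramid}. By Hoeffding's inequality, all $k$ bits are correct with probability at least $1-\delta/2$, and he evaluates $f$ on them. Finally, $q^{-2d}\le2n^{2\log_2(1/q)}$.
\end{proof}

\begin{rem}
The entanglement-assisted $f$-RACs of~\cite{dm} are assembled from one-bit codes with bias $1/\sqrt t$ on blocks of $t$ bits (see also~\cite{pz}). Such a code is obtained from the correlation box with $u\in\{-1,1\}^t$ and $c_u=u/\sqrt t$. This box satisfies Eq.~\eqref{eq:cut} with $\Sigma=I$. Hence Corollary~\ref{cor:rac}(a) also holds for every way of wiring these boxes.
\end{rem}

\subsection{A Dominated Post-Quantum Box}

We use the following inequality of Barizien and Bancal. For $u,v\in\{0,1\}$, let $A_u,B_v\in\{-1,1\}$ denote the outputs.

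\begin{fact}[{\cite[Eq.~(22)]{bb}}]\label{fact:bb}
Every quantum box satisfies
\[
\Big(1-\frac1{\sqrt2}\Big)\Big(\frac{\langle A_0\rangle+\langle A_1\rangle}{\sqrt2}-\langle B_0\rangle\Big)+\frac1{2\sqrt2}\sum_{u,v}(-1)^{uv}\langle A_uB_v\rangle\le1.
\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
For sufficiently small $\beta>0$, let
\[
P(a,b|u,v)=\tfrac14\big(1-\beta b+q(-1)^{uv}ab\big),
\qquad q=(1-\beta^{3/2})/\sqrt2.
\]
The expression in Fact~\ref{fact:bb} equals $1+(1-1/\sqrt2)\beta-\beta^{3/2}>1$, so $P$ is not quantum.

Let $K_\beta(t)=\ln\E e^{t(b+\beta)}$, where $b\in\{-1,1\}$ has mean $-\beta$. In particular $K_0=\ln\cosh$. When Alice sends, Bob's conditional means are $-\beta+q(-1)^{uv}a$. Take $\mu$ to be the product distribution with both means equal to $-\beta$. Eq.~\eqref{eq:dom} becomes
\[
K_0\big(q(\theta_0\pm\theta_1)\big)\le K_\beta(\theta_0)+K_\beta(\theta_1).
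\]
When Bob sends, Alice's conditional means are $q'(-1)^{uv}(b+\beta)$, where $q'=q/(1-\beta^2)$. With $\mu$ uniform, Eq.~\eqref{eq:dom} becomes
\[
K_\beta\big(q'(\theta_0\pm\theta_1)\big)\le K_0(\theta_0)+K_0(\theta_1).
\]
Since $K_0$ is even and convex and $q\le q'$, it is enough to prove that
\begin{equation}\label{eq:two}
K_0(2q't)\le2K_\beta(t)\quad\text{and}\quad K_\beta(2q't)\le2K_0(t)\qquad\text{for all }t\in\mathbb{R}.
\end{equation}

Comparing power series shows that $\cosh^2t>\cosh(\sqrt2t)$ for $t\ne0$. Moreover, $2K_0(t)-K_0(\sqrt2t)$ is asymptotic to $t^4/6$ at $0$ and to $(2-\sqrt2)|t|$ at infinity. For small $\beta$ we have $\sqrt2q'\le1-\beta^{3/2}/2$, so $K_0(2q't)\le(1-\beta^{3/2}/2)K_0(\sqrt2t)$ by convexity. Hence there is an absolute constant $c>0$ such that
\begin{equation}\label{eq:slack}
2K_0(t)-K_0(2q't)\ge
\begin{cases}
c\,(t^4+\beta^{3/2}t^2)&\text{if }|t|\le1,\\
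c\,|t|&\text{if }|t|>1.
\end{cases}
\end{equation}
On the other hand,
\[
K_\beta(t)-K_0(t)=\beta t+\ln(1-\beta\tanh t)=\beta(t-\tanh t)+O(\beta^2\tanh^2t).
\]
Replacing either $K_0$ on the left of Eq.~\eqref{eq:slack} by $K_\beta$ therefore changes that side by $O(\beta|t|^3+\beta^2t^2)$ for $|t|\le1$, and by $O(\beta|t|)$ for $|t|>1$. As $2\beta|t|^3\le\beta^{1/4}(t^4+\beta^{3/2}t^2)$, the change is $O(\beta^{1/4})$ times the right side, uniformly in $t$. This proves Eq.~\eqref{eq:two} for small $\beta$.
\end{proof}

\section{Interactive Protocols}\label{sec:inter}

We now let the parties exchange messages and use their ends of the boxes at any time. We do not obtain a classical simulation in this model. We obtain instead a distribution over rectangles, that is, sets of inputs of the form $\mathcal{X}\times\mathcal{Y}$. This is a classical zero-communication protocol with abort, as in Kerenidis \emph{et al.}~\cite{kllrx}.

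\begin{thm}\label{thm:rect}
Consider an interactive protocol with SR and dominated correlation boxes that exchanges $m$ bits. Let $\delta\in(0,1)$ and $\eta=\delta^22^{-3m}$. There is a distribution over pairs $(Q,\tau)$, where $Q$ is a rectangle and $\tau\in\{0,1\}^m$, such that for all inputs $(x,y)$ and all $\mathcal{T}\subseteq\{0,1\}^m$,
\[
0\le\Pr[\textup{transcript}\in\mathcal{T}\mid x,y]-\frac1\eta\Pr_{Q,\tau}[(x,y)\in Q,\ \tau\in\mathcal{T}]\le\delta.
\]
\end{thm}
\begin{proof}
Fix the SR, over which we average at the end, and let both parties use their remaining boxes after the protocol stops. The probability of a complete history is the product of the probabilities of the parties' choices and of $\prod_jP_j(a_j,b_j|u_j,v_j)$. By no-signaling, this holds whoever uses each box first.

Fix a transcript $\tau$. Let Alice run alone, reading all bits of the conversation, including her own, from $\tau$. Let $g_{x,\tau}\in[0,1]$ be the product of the conditional probabilities with which she would have sent her bits of $\tau$. If a factor vanishes, she continues arbitrarily. Define Bob's weight in the same way, and let $\Phi_{y,\tau}(\vec\omega)\in[0,1]$ be its expectation when his boxes have responses $\vec\omega$. This function is affine in each response. Factoring each $P_j$ into Alice's marginal and Bob's response, and summing over histories, gives
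\[
\Pr[\tau\mid x,y]=\E_A[g_{x,\tau}\Phi_{y,\tau}].
\]

The boxes are $\Psi_2$-dominated by the proof of Theorem~\ref{thm:corr}. Lemma~\ref{lem:transfer}, with a one-element message set, gives $w_{x,\tau}\ge0$ such that
\[
\Pr[\tau\mid x,y]=\E_R[w_{x,\tau}\Phi_{y,\tau}]\quad\text{for all }y,
\qquad \E_Rw_{x,\tau}^{3/2}\le1.
\]
Here $R$ depends on neither $x$ nor $\tau$. Let $K=4^m/\delta^2$. Replacing $w_{x,\tau}$ by $\min(w_{x,\tau},K)$ lowers the first expectation by at most $K^{-1/2}=\delta2^{-m}$.

Now draw $\tau$ uniformly, $\vec\lambda\sim R$, and $s,t$ uniformly from $[0,1]$, all independently. Set
\[
Q=\{x:sK<w_{x,\tau}(\vec\lambda)\}\times\{y:t<\Phi_{y,\tau}(\vec\lambda)\}.
\]
The probability that a given $\tau$ is drawn and $(x,y)\in Q$ is $\eta\E_R[\min(w_{x,\tau},K)\Phi_{y,\tau}]$. Summing over $\tau\in\mathcal{T}$ proves the claim.
\end{proof}

\begin{fact}[Razborov~\cite{razborov}]\label{fact:razborov}
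There are constants $\alpha,\gamma\in(0,1)$ such that, for large $n$, there are distributions $\nu_0$ on disjoint pairs and $\nu_1$ on intersecting pairs of subsets of $\{1,\dots,n\}$ with $\nu_1(Q)\ge\alpha\nu_0(Q)-2^{-\gamma n}$ for every rectangle $Q$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:disj}]
At the cost of a constant factor, we may assume that the answer is part of the transcript and that the error is at most $\alpha/4$. Apply Theorem~\ref{thm:rect} with $\delta=1/4$, and let $\mathcal{T}$ consist of the transcripts that answer ``disjoint''. Then
\[
\E[\nu_0(Q)\mathbf{1}_{\tau\in\mathcal{T}}]\ge\eta/2
\qquad\text{and}\qquad
\E[\nu_1(Q)\mathbf{1}_{\tau\in\mathcal{T}}]\le\alpha\eta/4.
\]
Fact~\ref{fact:razborov} gives $\alpha\eta/4\le2^{-\gamma n}$. Since $\eta=2^{-3m-4}$, we obtain $m=\Omega(n)$.
\end{proof}

\section{Conclusions}

Whether a finite box lowers the leading-order cost of one-way communication is decided by a single copy, although the protocols may wire together any number of copies. The boxes that fail to help include the optimal quantum CHSH box and some post-quantum boxes, while other quantum boxes do help. For $f$-RACs with noisy PR boxes, the change from essentially classical codes to polynomially shorter ones, for fixed nonconstant $f$ and constant bias, takes place at Tsirelson's bound.

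Our simulation is not computationally efficient, and it does not cover joint quantum measurements on several entangled pairs. The saving in Theorem~\ref{thm:main}(b) is a constant factor and is for relations. We have not determined which boxes save an unbounded factor, or which help with Boolean functions. We also do not know whether interactive protocols with dominated boxes can be simulated with polynomial overhead. Finally, our results leave open whether PR boxes with $1/\sqrt2<q\le\sqrt{2/3}$ give random access codes of constant length and constant bias.

\end{document}
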